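# Collaborative Prediction: A Short Proof of When to Join Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Wang, Li and Chen (2025) characterize when one least squares fit to two merged datasets predicts better than two separate fits. They then turn this oracle inequality into a data-driven criterion that is valid with high probability. We give short, self-contained proofs of both statements. The oracle inequality follows from one scalar identity. For the data-driven criterion, the original argument bounds the noise level from both sides, and the upper bound takes most of the work. We show that the upper bound is unnecessary. Two scalar Chernoff bounds then suffice, with a smaller safety margin and failure probability $2\delta$ in place of $5\delta$. The new proof also repairs a sign error in the original margin.

## 1 INTRODUCTION

A learner who holds data from two sources can fit one model to each source or one model to both. Merging lowers the variance, but it introduces bias when the sources differ. For linear regression with random covariates, the main theorem of Kim et al. (2025, Theorem 1) says exactly when the trade is favorable. That condition involves unknown parameters, so their Lemma 1 replaces it by a comparison of two statistics. Together, these statements give the high-probability guarantee announced in their abstract.

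The original proofs take several pages. In this work we prove both statements under the same assumptions, using none of the original lemmas. Table 1 compares the ingredients. Related work is discussed in Appendix A.

**Table 1: Ingredients of the Two Proofs**

| Step | Kim et al. (2025) | This paper |
|---|---|---|
| Oracle inequality | Two lemmas, nested conditioning, an entrywise trace computation, a quoted risk formula | One scalar identity |
| Lower bound on $\sigma$ | Two tail bounds for quadratic forms | One $\chi^2$ tail |
| Upper bound on $\sigma$ | Anti-concentration, a linearization, a quadratic inequality | Not needed |
| Bound on $\beta^{(1)}-\beta^{(2)}$ | A third tail bound for quadratic forms | One scalar Gaussian tail |
| Failure probability | $5\delta$ | $2\delta$ |

We make three contributions.

- First, we obtain all four errors in the oracle inequality from one application of Pythagoras' theorem to the prediction residual. This is the classical bias–variance calculation in scalar form. It is much shorter than the original proof, but relative to the fixed-design literature its saving is one of presentation.
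- Second, we prove the high-probability guarantee by a monotonicity argument that removes the hardest step of the only earlier proof we know. This is the main new idea.
- Third, we check that no strength is lost. Our result contains the original guarantee whenever its printed margin is nonnegative, and we show that the printed guarantee can fail otherwise.

## 2 Collaborative Prediction

An example shows what to expect. Suppose each dataset consists of $N$ Gaussian observations with variance $\sigma^2$, and the two means differ by $\Delta$. Predicting a fresh observation from each source by its own sample mean costs $2\sigma^2+2\sigma^2/N$ in total squared error. Using the merged mean costs $2\sigma^2+\sigma^2/N+\Delta^2/2$. So merging helps exactly when $|\Delta|<\sigma\sqrt{2/N}$.

This threshold is proportional to $\sigma$, and so is the error in estimating $\Delta$. Our proof will use this common factor.

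### 2.1 Formulation

For $k=1,2$, the dataset $D_k$ consists of $n_k$ samples from $P_k$, collected in $X^{(k)}\in\mathbb R^{n_k\times p}$ and $y^{(k)}\in\mathbb R^{n_k}$. The superscript $(c)$ denotes the two datasets stacked.

**Assumption 1.** *The responses are $y^{(k)}=X^{(k)}\beta^{(k)}+\epsilon^{(k)}$. All noise variables are independent $N(0,\sigma^2)$ with $\sigma>0$, and they are independent of the covariates.*

For $a\in\{1,2,c\}$, put
$$S_a=X^{(a)\top}X^{(a)},\qquad \hat\beta^{(a)}=S_a^{-1}X^{(a)\top}y^{(a)}.$$
Write $\Delta=\beta^{(1)}-\beta^{(2)}$, $\hat\Delta=\hat\beta^{(1)}-\hat\beta^{(2)}$ and $\|v\|_M^2=v^\top Mv$. For a matrix, $\|\cdot\|$ is the operator norm.

The out-of-sample error is $\mathrm{OSE}(\hat\beta,P_k)=\mathbb E(y-x^\top\hat\beta)^2$, where $(x,y)\sim P_k$ is independent of the training data. As in the appendix of Kim et al., the expectation covers both the test point and the training data. Merging helps when
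$$\sum_{k=1}^2\mathrm{OSE}(\hat\beta^{(k)},P_k)>\sum_{k=1}^2\mathrm{OSE}(\hat\beta^{(c)},P_k).\tag{1}$$

### 2.2 Collaborative Prediction for Regression

#### 2.2.1 Criterion for Combining Datasets

Let $W_k=\mathbb E_{P_k}[xx^\top]$ and $Z_k=S_c^{-1}S_k$, and define
$$A_0=\sum_{k=1}^2\operatorname{tr}\big(W_k\,\mathbb E[S_k^{-1}-S_c^{-1}]\big),\qquad B_0=\sum_{k=1}^2\mathbb E\big[Z_{3-k}^\top W_kZ_{3-k}\big].$$
As is implicit in the original statement, $S_1$ and $S_2$ are almost surely invertible, and $W_k$, $\mathbb E S_k^{-1}$ and $B_0$ are finite. It follows that $n_k\ge p$, that $W_k=\mathbb ES_k/n_k\succ0$, that $S_k^{-1}\succ S_c^{-1}$, and that $Z_k$ is invertible. Hence $A_0>0$ and $B_0\succ0$.

**Theorem 1** (Kim et al., 2025, Theorem 1). *Under Assumption 1, the left side of (1) minus the right side equals $\sigma^2A_0-\|\Delta\|_{B_0}^2$. In particular, (1) is equivalent to*
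$$h(\sigma^2):=A_0\sigma^2\;>\;\|\Delta\|_{B_0}^2=:g(\beta^{(1)},\beta^{(2)}).$$

The proof, in Appendix B.1, fixes the training and test covariates at the same time. The prediction residual is then a constant plus a linear combination of uncorrelated noise variables, and its mean square can be read off.

#### 2.2.2 Provable Algorithm for Combining Datasets

Fix $\delta\in(0,1)$ and set
$$t=\log\tfrac1\delta,\qquad n_0=n_1+n_2-p,\qquad r=\sqrt{t/n_0},\qquad m=n_0+2\sqrt{n_0t}+2t.$$
From the data, form
$$V=S_1^{-1}+S_2^{-1},\qquad \Sigma=B_0^{1/2}VB_0^{1/2},\qquad q=\|\hat\Delta\|_{V^{-1}},\qquad \rho=\|y^{(c)}-X^{(c)}\hat\beta^{(c)}\|.$$
In the notation of Kim et al., $q=\|D\hat\Delta\|$ and $\rho^2=n_0\hat\sigma^{(c)2}$. Their matrix $\Sigma$ has the same nonzero eigenvalues as ours. Their criterion recommends merging when $\phi_\delta\ge\psi_\delta$, where
$$\phi_\delta=A_0\,\frac{\rho^2-2(1+2r)q^2}{m(3+4r)},\qquad \psi_\delta=\big(\|\hat\Delta\|_{B_0}+T_\delta\big)^2.$$
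The margin $T_\delta$ is a function of $\hat\sigma^{(c)2}$ and $q$ of at most linear growth, with coefficients that depend on the design. Their Lemma 1 asserts that, with probability at least $1-5\delta$, the inequality $\phi_\delta\ge\psi_\delta$ implies (1).

We keep $\phi_\delta$ and the form of $\psi_\delta$, and define
$$s=\sqrt{\max(\phi_\delta,0)/A_0},\qquad \lambda=\sqrt{2t\|\Sigma\|}.$$

**Theorem 2.** *Under Assumption 1, with probability at least $1-2\delta$, we have $s\le\sigma$ and, for every margin $T_\delta\ge s\lambda$,*
$$\phi_\delta\ge\psi_\delta\quad\Longrightarrow\quad(1).$$

Since $s$ is a function of $\hat\sigma^{(c)2}$ and $q$ with $s\le\hat\sigma^{(c)}/\sqrt3$, the choice $T_\delta=s\lambda$ has the required form. The resulting algorithm merges exactly when
$$\|\hat\Delta\|_{B_0}\le s\big(\sqrt{A_0}-\lambda\big).\tag{2}$$

Here is the idea of the proof, which is given in Appendix B.2. If $\sigma$ were known, we would merge when $\|\hat\Delta\|_{B_0}+\sigma\lambda\le\sigma\sqrt{A_0}$. It seems that $\sigma$ must be overestimated on the left and underestimated on the right, and the original proof does both. But once the two terms are collected, the condition can hold only when the coefficient of $\sigma$ is nonnegative. One underestimate is therefore safe in both places.

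#### 2.2.3 Comparison with the Original Margin

The appendix of Kim et al. takes $T_\delta=c_0\tau$, where
$$\tau^2=\operatorname{tr}\Sigma+2\sqrt{t\operatorname{tr}\Sigma^2}+2t\|\Sigma\|\;\ge\;\lambda^2.$$
The statistic $c_0$, recalled in Appendix B.3, is meant to satisfy $\mathbb P(c_0\ge\sigma)\ge1-2\delta$. It is obtained by solving a quadratic inequality whose leading coefficient is in fact negative unless $\delta$ is exponentially small in $n_0$. The next proposition treats both the intended margin and the printed one.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) If a statistic $\bar\sigma$ satisfies $\mathbb P(\bar\sigma\ge\sigma)\ge1-2\delta$, then the criterion with margin $\bar\sigma\tau$ is valid with probability at least $1-4\delta$.*

*(b) Almost surely, whenever $c_0$ is a nonnegative real number, $c_0\tau\ge s\lambda$. Theorem 2 then covers the printed margin.*

*(c) There is an instance with $\delta=0.01$ in which (1) fails, yet with probability above $0.4$ we have $c_0<0$ and the printed criterion merges.*

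The guarantee is one-sided: it protects against harmful merges. Proposition 1 of Kim et al. claims further that the better of the two options is chosen with probability $1-5\delta$. For $\delta<1/10$ no rule can achieve this for all parameters, as we show at the end of Appendix B.3.

## 3 CONCLUSION

The oracle inequality for merging two regression datasets rests on one orthogonality relation. Its data-driven version needs only a lower confidence bound on the noise level and control of the estimation error in one direction. Like the original criterion, rule (2) is conservative and requires $A_0$ and $B_0$ to be known. Estimating these quantities while keeping a finite-sample guarantee is a natural next problem. We have not treated the bootstrap and classification results of Kim et al.

# Supplementary Material

## A Related Work

**Pooling in linear regression.** Merging two regressions imposes a linear restriction on their coefficients. Mean square error criteria for such restrictions go back to Toro-Vizcarrondo and Wallace (1968) and Wallace (1972). Chen et al. (2015) compute the predictive error of partial pooling. Zhou et al. (2017) give a sufficient condition for pooling to help under a fixed design, and test it as a null hypothesis. Their test thus controls the opposite error to the one in Theorem 2. Shen et al. (2026) study the detection of harmful pooling in logistic regression.

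**Bias–variance decomposition.** Conditioning on the covariates is the standard way to compute a random-design risk; see Rosset and Tibshirani (2020). Apart from Kim et al., the closest work to Theorem 1 is Yang et al. (2025, Section 2.2), which contains the same conditional bias and variance of the merged estimator. They integrate out the test point and then decompose a matrix quadratic form. We keep the test covariate fixed, so that only a scalar is squared. The decomposition (4) of the residual sum of squares is the one behind the test of Chow (1960).

**Concentration and equivalence testing.** Kim et al. rely on the tail inequality of Hsu et al. (2012) and the anti-concentration inequality of Lovett (2010). We use neither. Certifying that $\Delta$ lies in an ellipsoid is an equivalence testing problem. It is known in that literature that such a test can be valid without a full confidence region at the same level (Berger and Hsu, 1996; Munk and Pflüger, 1999). Our projection onto one direction follows this idea. We know of no earlier observation that the upper bound on $\sigma$ can be removed from the criterion of Kim et al.

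## B Proofs and Details

### B.1 Exact Out-of-Sample Error

**Theorem 1** (restated). *Under Assumption 1,*
$$\sum_{k=1}^2\Big[\mathrm{OSE}(\hat\beta^{(k)},P_k)-\mathrm{OSE}(\hat\beta^{(c)},P_k)\Big]=\sigma^2A_0-\|\Delta\|_{B_0}^2.$$

*Proof.* Fix $k$ and a test point $y=x^\top\beta^{(k)}+\tilde\epsilon$ from $P_k$. For $a\in\{k,c\}$, substituting the model into $\hat\beta^{(a)}$ and using $Z_1+Z_2=I$ gives
$$y-x^\top\hat\beta^{(a)}=x^\top b_a+\tilde\epsilon-\big(X^{(a)}S_a^{-1}x\big)^\top\epsilon^{(a)},$$
where $b_k=0$ and $b_c=Z_{3-k}(\beta^{(k)}-\beta^{(3-k)})=\pm Z_{3-k}\Delta$. Given $x$ and $X^{(c)}$, the constant $1$ and the noise variables are mutually orthogonal in $L^2$. Since $\|X^{(a)}S_a^{-1}x\|^2=x^\top S_a^{-1}x$, Pythagoras' theorem yields
$$\mathbb E\big[(y-x^\top\hat\beta^{(a)})^2\,\big|\,x,X^{(c)}\big]=(x^\top b_a)^2+\sigma^2+\sigma^2x^\top S_a^{-1}x.\tag{3}$$
Subtract the case $a=c$ from the case $a=k$ and take expectations. As $x$ is independent of $X^{(c)}$ and $\mathbb E xx^\top=W_k$, the result is
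$$\sigma^2\operatorname{tr}\big(W_k\,\mathbb E[S_k^{-1}-S_c^{-1}]\big)-\Delta^\top\mathbb E\big[Z_{3-k}^\top W_kZ_{3-k}\big]\Delta.$$
Summing over $k$ finishes the proof. ∎

**Remark.** Gaussianity was not used. It is enough that, given the covariates, the noise variables are centered, uncorrelated and of variance $\sigma^2$.

### B.2 Replacing Parameters with Estimators

We use two textbook facts. If $G\sim N(0,v)$ and $z>0$, then $\mathbb P(G\ge z)\le e^{-z^2/(2v)}$. If $U\sim\chi^2_n$, then $\mathbb E e^{U/6}=(3/2)^{n/2}$.

**Theorem 2** (restated). *With probability at least $1-2\delta$, we have $s\le\sigma$ and, for every $T_\delta\ge s\lambda$, the inequality $\phi_\delta\ge\psi_\delta$ implies (1).*

*Proof.* **Step 1: $s\le\sigma$ with probability at least $1-\delta$.** The vector
$$b=\hat\beta^{(1)}-S_1^{-1}V^{-1}\hat\Delta=\hat\beta^{(2)}+S_2^{-1}V^{-1}\hat\Delta$$
solves the merged normal equations $\sum_kS_k(\hat\beta^{(k)}-b)=0$, so $b=\hat\beta^{(c)}$. Also $\sum_k\|\hat\beta^{(k)}-b\|_{S_k}^2=q^2$. Since least squares residuals are orthogonal to the columns of the design,
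$$\rho^2=\sum_{k=1}^2\|y^{(k)}-X^{(k)}\hat\beta^{(k)}\|^2+q^2.\tag{4}$$
The sum in (4) is at most $\|\epsilon^{(c)}\|^2$, because $\hat\beta^{(k)}$ fits $D_k$ at least as well as $\beta^{(k)}$ does. The definition of $\phi_\delta$ now gives $s^2\le\|\epsilon^{(c)}\|^2/(3m)$. Since $n_1+n_2\le2n_0$ and $3/2<e^{1/2}$, Markov's inequality yields
$$\mathbb P(s>\sigma)\le\mathbb P\big(\chi^2_{n_1+n_2}>3m\big)\le(3/2)^{n_0}e^{-m/2}\le e^{-(m-n_0)/2}\le\delta.$$

If (1) holds, nothing remains to be proved. Assume from now on that it fails. By Theorem 1,
$$\|\Delta\|_{B_0}\ge\sigma\sqrt{A_0}>0.\tag{5}$$

**Step 2: one direction suffices.** Let $u=\Delta/\|\Delta\|_{B_0}$, a deterministic vector. Given the covariates, $\hat\Delta\sim N(\Delta,\sigma^2V)$. So $\hat\Delta\ne0$ almost surely, and $u^\top B_0(\Delta-\hat\Delta)$ is conditionally a centered Gaussian with variance at most $\sigma^2\|\Sigma\|$. By the Cauchy–Schwarz inequality and the Gaussian tail bound, with probability at least $1-\delta$,
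$$\|\Delta\|_{B_0}-\|\hat\Delta\|_{B_0}\le u^\top B_0(\Delta-\hat\Delta)<\sigma\lambda.\tag{6}$$

**Step 3: monotonicity in the noise level.** With probability at least $1-2\delta$, we have $s\le\sigma$, $\hat\Delta\neq0$ and (6). On this event, suppose that $\phi_\delta\ge\psi_\delta$ for some $T_\delta\ge s\lambda$. Taking square roots gives
$$0<\|\hat\Delta\|_{B_0}\le s\big(\sqrt{A_0}-\lambda\big).$$
The last factor must be positive, so the inequality remains true with $\sigma$ in place of $s$. Adding (6) gives $\|\Delta\|_{B_0}<\sigma\sqrt{A_0}$, contrary to (5). ∎

### B.3 Details on the Original Margin

This subsection only compares statements. Theorems 1 and 2 do not depend on it. Put
$$L=\log\frac4{1+\delta},\qquad M=\sqrt m,\qquad \kappa=\sqrt{2n_0}\Big(\sqrt L+\frac1{2\sqrt L}\Big),\qquad \eta=\frac{n_0(1+\delta)}{8\sqrt{eL}}.$$
In this notation, the quantities printed by Kim et al. are
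$$c_1=\rho M,\quad c_2=\rho q,\quad c_3=M^2-\kappa M-\eta,\quad c_4=q(\kappa-2M),\quad c_5=q^2,$$
$$c_0=\frac{c_1-c_4+\sqrt{(c_1-c_4)^2-4c_3(c_5-c_2)}}{2c_3}.$$
Since $1/2<L<3/2$ and $\kappa^2=2n_0\big(L+1+\frac1{4L}\big)$, we have $4n_0\le\kappa^2\le6n_0$. In particular, $c_3>0$ requires $m>4n_0$, and hence $\delta<e^{-n_0/2}$.

*Proof of Proposition 1.* (a) With probability at least $1-4\delta$, the event of Theorem 2 occurs and $\bar\sigma\ge\sigma$. Then $\bar\sigma\tau\ge s\lambda$, so Theorem 2 applies.

(b) By (4), $\rho\ge q>0$ almost surely. Therefore $c_1-c_4\ge q(3M-\kappa)>0$, and $c_0$ can be a nonnegative real number only if $c_3>0$. In that case $c_0$ is the larger root of the convex quadratic
$$\begin{aligned}f(z)&=c_3z^2+(c_4-c_1)z+c_5-c_2\\&=(Mz-q)^2-\kappa z(Mz-q)-\eta z^2-\rho(Mz+q).\end{aligned}$$
We have $f(\rho/M)\le(\rho-q)^2-\rho(\rho+q)\le0$. Hence $c_0\ge\rho/M\ge s$, and the claim follows from $\tau\ge\lambda$.

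(c) Take the example of Section 2, so that $p=1$, $x\equiv1$ and $n_1=n_2=N$. Let $\sigma=1$, $\beta^{(2)}=0$ and $\Delta=\theta\sqrt{2/N}$ with $\theta>0$. Then
$$A_0=\Sigma=1/N,\qquad B_0=1/2,\qquad \|\hat\Delta\|_{B_0}=q/\sqrt N,$$
and $q=|\theta+G|$ for a standard Gaussian $G$. Inequality (1) holds exactly when $\theta<1$.

Fix $\delta=0.01$, and define the following constants, which do not depend on $N$:
$$\gamma=\frac{\kappa}{\sqrt{n_0}}+\frac{\eta}{n_0}-1\approx1.327,\qquad \theta=\frac{\sqrt{1+2\sqrt t+2t}}{\gamma}\approx2.87.$$
For this $\theta$, inequality (1) fails. Let $N\to\infty$. By (4), $\rho^2/n_0\to1$ in probability, and $q$ is bounded in probability. Thus
$$\frac{c_1}{n_0}\to1,\qquad \frac{c_3}{n_0}\to-\gamma,\qquad \frac{c_2}{n_0},\ \frac{c_4}{n_0},\ \frac{c_5}{n_0}\to0$$
in probability. So $c_0$ is real with probability tending to one, and $c_0\to-1/\gamma$. As $\sqrt N\,\tau=\gamma\theta$, the printed margin gives
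$$N\phi_\delta\to\tfrac13,\qquad N\psi_\delta-(q-\theta)^2\to0$$
in probability. Since $|q-\theta|\le|G|$,
$$\liminf_{N\to\infty}\mathbb P\big(c_0<0,\ \phi_\delta>\psi_\delta\big)\ge\mathbb P\big(|G|<1/\sqrt3\big)>0.43.$$
Any sufficiently large $N$ gives the required instance. ∎

**Remark** (no two-sided guarantee). In the same example, fix $N$ and any decision rule, and let $\pi(\theta)$ be its probability of merging. The Gaussian law of the data is continuous in $\theta$ in total variation, so $\pi$ is continuous. Choosing the better option with probability at least $1-5\delta$ requires $\pi(\theta)\ge1-5\delta$ for $0<\theta<1$ and $\pi(\theta)\le5\delta$ for $\theta>1$. Continuity at $\theta=1$ forces $\delta\ge1/10$.
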